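# Limit laws for stochastic approximation in a discrimination problem, with a converse to asymptotic normality

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** At each real level $x$ a test observation $Y(x)$ may be taken, with distribution function $F(\cdot\mid x)$, mean $M(x)$ and variance $\sigma^2(x)$. Control observations $Z_1,Z_2,\dots$ are independent and identically distributed, independent of the $Y(x)$, with mean $\alpha$ and variance $\gamma^2$. Neither $M$ nor $\alpha$ is known. The problem is to estimate the point $\theta$ for which $[M(x)-\alpha](x-\theta)>0$ whenever $x\ne\theta$. In a bioassay, $\theta$ is the dose of a new drug that matches a standard one.

Hamilton [6] studied the following version of the Robbins–Monro process [19], which he called Process II. Starting from a fixed $X_1$, let

$$X_{n+1}=X_n-a_n(Y_n-\bar Z_n),\qquad \bar Z_n=b_n^{-1}\textstyle\sum_{i=1}^{b_n}Z_i, \tag{1.1}$$

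where $Y_n$ is observed at $X_n$. His main result ([6], Theorem 3.2) concerns $a_n=K_0n^{-1}$ and $b_n\sim K_5n^\lambda$. It states that $n^q(X_n-\theta)$, with $q=\min(\lambda,1)/2$, is asymptotically normal if $M'(\theta)>0$ and $K_0$ is large enough. For $\lambda\le1$ it also requires $M$ to be linear up to $o(|x-\theta|^2)$, and for $\lambda=1$ it requires identically distributed errors.

General central limit theorems for coupled recursions are due to Fabian [5], Konda and Tsitsiklis [13], Mokkadem and Pelletier [17], and Han, Li, Liang and Zhang [7]. They assume local linearity and give sufficient conditions for normality.

Nonlinear crossings have been studied when $\alpha$ is known. Kersting [12] and Kaniovski and Pflug [11] found nonnormal limits, and flat crossings are treated by Ljung, Pflug and Walk [16]. For constant steps, nonnormal stationary laws at flat crossings were suggested in [3] and [20] and obtained by Zhang, Mao and Mukherjee [22]. Yu, Banerjee and Ritov [21] give rates for a bisection method at such crossings.

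This paper proves a converse to Hamilton's theorem and finds the limits of (1.1) when $M$ is not locally linear. We take $a_n\sim K_0n^{-\Psi}$ with $0<\Psi\le1$, allow every $\lambda>0$, and put $\rho=q+\Psi-1$. Under the variance and growth conditions of Section 2, the results are as follows.

(a) Let $\Psi=1$, and let $M$ be Lipschitz near $\theta$ or have finite one-sided derivatives there. Then $n^q(X_n-\theta)$ has a nondegenerate normal limit *if and only if* $M'(\theta)$ exists and $K_0M'(\theta)>q$.

(b) Let $\rho>0$, and let $|M(x)-\alpha|\sim\beta_\pm|x-\theta|^{q/\rho}$ on the two sides of $\theta$, with $K_0\beta_\pm>q$ if $\Psi=1$. Then $n^\rho(X_n-\theta)$ converges to the stationary law of an equation driven by an Ornstein–Uhlenbeck process. Hamilton's three normal laws form the linear case.

(c) Let $M$ be nondecreasing and continuous at $\theta$. If it is steeper than in (b), or if $\rho\le0$, an explicit normal mixture of Gibbs laws approximates the distribution function of $X_n$ uniformly. If $\rho>0$ and $M$ crosses like a higher power than in (b), the normalized error converges almost surely.

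The sufficiency in (a) is within reach of linearization. The necessity is the difficult half. When $\alpha$ is known, the limiting process is a one-dimensional diffusion, and its marginal laws determine its drift. For Process II with $\lambda\le1$, they directly determine only the sum of the drift and the conditional mean of the control error. One must show that nonlinearities in these two terms cannot cancel. I know of no earlier converse, and no earlier version of (b) or (c), for an estimated target.

Section 2 contains the conditions and some bounds. Section 3 proves (a) and (b), Section 4 proves (c), and Section 5 treats the choice of $\Psi$ and $\lambda$.

**2. Preliminaries.** Throughout, $a_n\sim K_0n^{-\Psi}$ are positive numbers and $b_n\sim K_5n^\lambda$ are nondecreasing positive integers, with $K_0,K_5,\lambda>0$ and $0<\Psi\le1$. Also $0<\gamma<\infty$. Define

$$q=\tfrac12\min(\lambda,1),\qquad \rho=q+\Psi-1,\qquad p_*=q/\rho\quad(\text{if }\rho>0).$$

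Thus $p_*\ge1$, with equality exactly when $\Psi=1$. The next five conditions are always assumed.

*Conditions on the distribution functions.*

F 1. $\sup_x\sigma^2(x)<\infty$.

F 2. $\lim_{x\to\theta}\sigma^2(x)=\sigma^2(\theta)=\sigma^2>0$.

F 3. $\lim_{R\to\infty}\lim_{\zeta\to0}\sup_{|x-\theta|<\zeta}\int_{|y-M(x)|>R}[y-M(x)]^2\,dF(y\mid x)=0$.

*Global conditions on the regression function.*

M 1. $M$ is Borel measurable, $M(\theta)=\alpha$, and $|M(x)-\alpha|\le K_1+K_2|x-\theta|$.

M 2. $\inf_{\delta<|x-\theta|<1/\delta}|M(x)-\alpha|>0$ for every $\delta\in(0,1)$. If $\rho\le0$, also $\liminf_{|x|\to\infty}|M(x)-\alpha|>0$.

*Local conditions,* assumed only where cited. The numbering continues that of [6].

M 5($p$). $M(\theta+x)-\alpha\sim m(x)$ as $x\to0$, where $m(x)=\beta_+x^p$ for $x\ge0$ and $m(x)=-\beta_-|x|^p$ for $x<0$, with $p,\beta_+,\beta_->0$.

M 6. $|M(\theta+x)-M(\theta+y)|\le K|x-y|+o(|x|+|y|)$ as $x,y\to0$.

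M 7. $M(\theta+x)-\alpha\sim\mu(x)$ as $x\to0$, where $\mu$ is nondecreasing and continuous at $0$, with $\mu(0)=0$ and $\mu(\pm\infty)=\pm\infty$.

Condition M 6 holds if $M$ is Lipschitz near $\theta$, and also if $M$ has finite one-sided derivatives at $\theta$.

In all lemmas and proofs $\theta=\alpha=0$, and an unsubscripted $K$ is a constant that may change from line to line. With $\varepsilon_j=Y_j-M(X_j)$,

$$X_{j+1}=X_j-a_j[M(X_j)-\bar Z_j+\varepsilon_j]. \tag{2.1}$$

Let $\mathscr F_j$ be generated by $Y_1,\dots,Y_j$ and all the controls, and let $P^Z$ denote probability given the controls. The $\varepsilon_j$ are martingale differences under both $P$ and $P^Z$. Every upper bound below has a mirror image, obtained by changing signs.

The first lemma is an inequality of Hájek–Rényi type. The second uses the last-exit argument familiar from queueing theory.

LEMMA 2.1. *For constants $t_{k_0}\ge\dots\ge t_{n-1}>0$,*

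$$P^Z\Big\{\Big|\sum_{j=k}^{n-1}a_j\varepsilon_j\Big|>t_k\text{ for some }k\in[k_0,n)\Big\}\le K\sum_{j=k_0}^{n-1}a_j^2t_j^{-2}.$$

PROOF. By Kolmogorov's inequality, started at the least index concerned, the $k$ with $2^i\le t_k<2^{i+1}$ contribute at most $K4^{-i}\sum_{j:\,t_j<2^{i+1}}a_j^2$. Sum over the integers $i$. ∎

LEMMA 2.2. *Suppose, for $k_0\le j<n$, that $a_jK_2$, $|y_j|$, $|g_j|$ and $|\bar Z_j|$ are at most $1$, and that $M(X_j)-\bar Z_j\ge g_j$ whenever $X_j>y_j$. Let $S_k=\sum_{j=k}^{n-1}a_j(g_j+\varepsilon_j)$. Then*

$$X_n\le\max\Big\{X_{k_0}-S_{k_0},\ \max_{k_0\le k<n}(y_k+Ka_k-S_k)\Big\}. \tag{2.2}$$

*Suppose further that $y_j=y$, $g_j=g>0$ and $\delta>0$ depend only on the controls, and let $a^*=\max_{k_0\le j<n}a_j$. Outside an event of $P^Z$-probability at most $Ka^*/(g\delta)$,*

$$X_n\le\delta+\max\Big\{y+Ka^*,\ X_{k_0}-\tfrac12g\textstyle\sum_{j=k_0}^{n-1}a_j\Big\}. \tag{2.3}$$

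PROOF. Since $x+a_jK_2|x|$ is nondecreasing in $x$, M 1 gives

$$x-a_jM(x)\le y+(K_1+K_2)a_j\qquad(x\le y,\ |y|\le1). \tag{2.4}$$

Apply (2.4) at the last $k\in[k_0,n)$ with $X_k\le y_k$, if there is one, and apply the hypothesis at the later steps. This proves (2.2).

For (2.3), use Lemma 2.1 with $t_k=\delta+\frac12g\sum_{j=k}^{n-1}a_j$, and note that $a_j^2t_j^{-2}\le2a^*g^{-1}(t_{j+1}^{-1}-t_j^{-1})$. ∎

LEMMA 2.3. *For almost every control sequence, $X_n\to0$ in $P^Z$-probability. If $\rho>0$, then $X_n\to0$ a.s.*

PROOF. The inequality $\rho>0$ means that $\Psi>\frac12$ and $\lambda>2-2\Psi$. Almost sure convergence under these conditions and F 1, M 1, M 2 is Corollary 3.1 of [6].

If $\rho\le0$, apply (2.3) with $y=\delta<1$ and $g=\min\{1,\frac12\inf_{x>\delta}M(x)\}$. Since $\bar Z_j\to0$ and $\sum a_j=\infty$, for all large $k_0$ we get
$$\limsup_nP^Z(X_n>3\delta)\le K(g\delta)^{-1}\sup_{j\ge k_0}a_j.$$
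Let $k_0\to\infty$, and use the mirror image. ∎

Two consequences will be used repeatedly. First, we may argue as though

$$\inf_{|x|>\delta}|M(x)|>0\qquad\text{for every }\delta>0. \tag{2.5}$$

For $\rho\le0$ this is M 2. For $\rho>0$, redefine $M(x)$ as $x$ outside $[-1,1]$. Then (2.1) remains true from a finite random index on, and all later pathwise comparisons start at indices tending to infinity.

Second, F 1–F 3 and Lemma 2.3 give, for almost every control sequence,

$$E^Z|\sigma^2(X_j)-\sigma^2|\to0,\qquad \lim_{R\to\infty}\limsup_jE^Z[\varepsilon_j^2;\,|\varepsilon_j|>R]=0.$$

These verify the variance and Lindeberg conditions of the martingale invariance principle [8] for arrays $c_{nj}\varepsilon_j$, $j\ge k_n$, in which $k_n\to\infty$, $\max_j|c_{nj}|\to0$ and $\sum_jc_{nj}^2$ is bounded. The partial sums therefore have the same limits as with independent $N(0,\sigma^2)$ errors. This also holds, in probability, conditionally on $\mathscr F_{k_n-1}$.

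LEMMA 2.4. *Let $\rho>0$ and $\beta_0=\liminf_{x\to0}|M(x)|/|x|^{p_*}>0$. If $\Psi=1$, let $K_0\beta_0>\rho$. Then $n^\rho X_n=O_P(1)$. If $\beta_0=\infty$, then $n^\rho X_n=o_P(1)$.*

PROOF. Choose $0<\beta<\beta_0$, $0<K'<K_0$ and $\rho'>\rho$, with $K'\beta>\rho'$ if $\Psi=1$. Put $q'=q+\rho'-\rho$, so that $q<q'\le p_*\rho'$. For $R,A>0$ let
$$G=\beta R^{p_*}-A,\qquad 2C=K'G/\rho'-R,$$
and suppose $C>0$. Define

$$y_j=Rn^{-\rho}(n/j)^{\rho'},\qquad g_j=Gn^{-q}(n/j)^{q'},\qquad D_j=n^{-\rho}[(n/j)^{\rho'}-1].$$

By (2.5) there is $\delta\in(0,1)$ with $\beta\delta^{p_*}\le1$ such that $M(x)\ge\beta y^{p_*}$ whenever $0<y\le\delta$ and $x>y$. Let $k_0$ be the first index with $y_{k_0}\le\delta$. Then $k_0\to\infty$ and $y_{k_0}\to\delta$, so $P(X_{k_0}\le y_{k_0})\to1$.

Apply the maximal inequality for the reversed martingale $\bar Z_j$ on the blocks $n2^{-i-1}<j\le n2^{-i}$. It shows that, with probability at least $1-KA^{-2}$, we have $|\bar Z_j|\le An^{-q}(n/j)^{q'}$ for all $j\le n$. On this event Lemma 2.2 applies.

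Put $t_k=Rn^{-\rho}+CD_k$. For large $n$ and $k_0\le k<n$,

$$y_k=Rn^{-\rho}+RD_k,\qquad \textstyle\sum_{j=k}^{n-1}a_jg_j\ge(R+2C)D_k,\qquad Ka_k\le t_k.$$

The last inequality holds because $t_k\ge\min(R,C)k^{-\rho}$ and $\Psi>\rho$. Outside the event of Lemma 2.1, (2.2) now gives $X_n\le3Rn^{-\rho}$. Since $a_j^2\le Kj^{-1-2\rho}$,

$$\limsup_nP(n^\rho X_n>3R)\le\frac K{A^2}+K\int_0^1\frac{t^{-1-2\rho}\,dt}{[R+C(t^{-\rho'}-1)]^2}.$$

The integral is finite because $\rho'>\rho$. For the first assertion let $R\to\infty$, which makes $C\to\infty$, and then let $A\to\infty$. For the second, fix $R$ and $\rho'$, let $\beta\to\infty$, and then let $A\to\infty$. ∎

**3. Asymptotic properties of Process II.** Suppose $\rho>0$, and put

$$U_n=n^\rho(X_n-\theta),\qquad V_n=b_n^{1/2}(\bar Z_n-\alpha)/\gamma,$$
$$c=K_0\gamma K_5^{-1/2}\,1_{\{\lambda\le1\}},\qquad \tau=K_0\sigma\,1_{\{\lambda\ge1\}}.$$

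With independent standard Brownian motions $B$ and $W$, consider

$$dU=[\rho U-K_0m(U)+cV]\,ds+\tau\,dB,\qquad dV=-\tfrac12\lambda V\,ds+\lambda^{1/2}dW. \tag{3.1}$$

THEOREM 3.1. *Suppose $\rho>0$ and* M 5($p_*$). *If $\Psi=1$, suppose $K_0\min(\beta_+,\beta_-)>q$. Then* (3.1) *has exactly one stationary law $\Pi$, and $(U_n,V_n)$ converges in distribution to $\Pi$.*

THEOREM 3.2. *Suppose $\Psi=1$ and* M 6. *For every $\lambda>0$, the following are equivalent.*

(i) *$n^q(X_n-\theta)$ converges in distribution to a nondegenerate normal law.*

(ii) *$\beta=M'(\theta)$ exists and $K_0\beta>q$.*

*When they hold, the limit has mean $0$ and variance*

$$\frac{K_0^2\sigma^2\,1_{\{\lambda\ge1\}}+2K_0\gamma^2(\beta K_5)^{-1}\,1_{\{\lambda\le1\}}}{2K_0\beta-2q}. \tag{3.2}$$

Both theorems rest on three lemmas.

LEMMA 3.1. *Let $\{U_n\}$ be tight. Suppose that, along a subsequence, $n^qM(n^{-\rho}u)$ converges locally uniformly to a locally Lipschitz function $m(u)$. Along a further subsequence, the law of $(U_{\lceil ne^s\rceil},V_{\lceil ne^s\rceil})$ has a limit $\nu_s$ for every $s\le0$. On each interval $[-T,0]$, the $\nu_s$ are the marginal laws of a solution of* (3.1) *with $m(U)$ replaced by $m^s(U)=e^{qs}m(e^{-\rho s}U)$.*

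LEMMA 3.2. *Under the hypotheses of Theorem* 3.1, *system* (3.1) *has a unique stationary law $\Pi$. For each quadrant $Q=(u,\infty)\times(y,\infty)$, the probability that the solution is in $Q$ at time $T$ tends to $\Pi(Q)$, uniformly over bounded sets of starting points.*

LEMMA 3.3. *Let $g_s(u)$, $s\le0$, be jointly continuous and Lipschitz in $u$ uniformly in $s$, with $g_s(0)$ bounded. Suppose that on each $[-T,0]$ the laws $\nu_s$ are the marginal laws of a solution of*

$$dU=[cV-g_s(U)]\,ds+\tau\,dB,\qquad dV=-\tfrac12\lambda V\,ds+\lambda^{1/2}dW. \tag{3.3}$$

*Suppose also that under every $\nu_s$ the first coordinate is $N(0,v)$, with $v>0$ fixed, and the second is $N(0,1)$. Then $g_s(u)=ku$, where $k$ is the unique positive root of*

$$v=\frac{\tau^2}{2k}+\frac{c^2}{k(k+\lambda/2)}. \tag{3.4}$$

Joint normality is not assumed in Lemma 3.3.

PROOF OF LEMMA 3.1. We use the weak convergence method of [14]. By a diagonal choice, assume convergence at the negative integers $s$. Fix an integer $T$. Put $t_0=e^{-T}$, $k_0=\lceil nt_0\rceil$, and $x_n(t)=n^\rho X_{\lceil nt\rceil}$ for $t_0\le t\le1$.

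Inequality (2.2) with $y_j=0$ and $g_j=-\bar Z_j$, together with its mirror image, shows that $\sup_t|x_n(t)|=O_P(1)$. Summing (2.1) therefore gives, uniformly in $t$,

$$x_n(t)=x_n(t_0)+\int_{t_0}^ty^{-\Psi}\big[cy^{-\lambda/2}V_{\lceil ny\rceil}-K_0m(x_n(y))\big]dy-n^\rho\!\!\sum_{k_0\le j<\lceil nt\rceil}\!\!a_j\varepsilon_j+o_P(1).$$

The controls with index above $b_{k_0}$ are independent of $(U_{k_0},V_{k_0})$. By Donsker's theorem, $V_{\lceil nt\rceil}$ converges jointly with this pair to
$$t^{-\lambda/2}[t_0^{\lambda/2}V(-T)+W'(t^\lambda-t_0^\lambda)],$$
where $W'$ is a Brownian motion independent of the initial pair. By the invariance principle given $\mathscr F_{k_0-1}$, the martingale term converges to $\tau\int_{t_0}^ty^{-\Psi}dB'(y)$, with $B'$ independent of all the foregoing.

The limiting equation has a unique solution $x$, which does not explode because $um(u)\ge0$. Gronwall's inequality gives $x_n\Rightarrow x$. The substitution $t=e^s$, $U(s)=e^{\rho s}x(e^s)$ yields the stated system. ∎

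PROOF OF LEMMA 3.2. When $p_*>1$ the drift pushes away from the origin near it, so the system is not a contraction. We use instead the order coupling of [9] and [10].

The hypotheses give $u[\rho u-K_0m(u)]\le K-\delta u^2$ for some $\delta>0$. By Itô's formula, every solution started at a point has bounded second moments. The system is Feller, so a stationary law $\Pi$ exists. Since $c\ge0$, solutions driven by the same noise preserve the coordinatewise order.

From $(R,R)$, the solution lies in the open negative quadrant at time $1$ with positive probability. Indeed, it depends continuously on $(B,W)$ and Wiener measure has full support, so one suitable pair of driving paths is enough.

If $\tau>0$, choose any smooth path $(U,V)$ from $(R,R)$ into that quadrant and solve (3.1) for $B$ and $W$. If $\tau=0$, then $c>0$. In this case choose a smooth $U$ with $U(0)=R$ and $U(1)<0$, whose end derivatives are such that $V=[U'-\rho U+K_0m(U)]/c$ has $V(0)=R$ and $V(1)<0$. Then solve for $W$. The mirror statement holds from $(-R,-R)$.

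Now run independent solutions $S$ and $S'$ from two points. By Fatou's lemma, almost surely there is an $R$ such that both lie in $[-R,R]^2$ at infinitely many integer times. At each such time, by order preservation, the conditional probability that $S\le0\le S'$ one unit later is at least a positive constant depending on $R$. By the conditional Borel–Cantelli lemma, the first integer time $T_0$ with $S\le S'$ is finite.

After $T_0$, drive both solutions by the same noise. This gives
$$P(S(T)\in Q)\le P(S'(T)\in Q)+P(T_0>T).$$
Interchanging the starting points shows that the difference of the two probabilities tends to $0$. Integrating one starting point against $\Pi$ gives convergence and uniqueness. Uniformity on a square follows by comparison with its two extreme corners. ∎

PROOF OF LEMMA 3.3. The entropy calculation below resembles that of Lelièvre, Rousset and Stoltz [15] for drifts containing a conditional mean. The smoothing is in the spirit of DiPerna and Lions [4].

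*The linear system.* Let $S^*=(U^*,V^*)$ be a stationary solution of (3.3) with $g_s(u)=ku$, independent of $S=(U,V)$. By (3.4), $U^*$ has variance $v$. Let $r=E(U^*V^*)/v\ge0$ and $\omega=\operatorname{Var}(V^*-rU^*)$. Stationarity of the variances of $U^*$ and $V^*-rU^*$ gives

$$k-cr=\frac{\tau^2}{2v},\qquad(\lambda+2cr)\,\omega=\lambda+r^2\tau^2. \tag{3.5}$$

In particular $\omega>0$, and $S^*$ has density
$$f_*(u,y)\propto\exp\{-u^2/(2v)-(y-ru)^2/(2\omega)\}.$$

*Smoothing.* For $0\le t\le1$ let
$$S^t=(U^t,V^t)=e^{-t}S+(1-e^{-2t})^{1/2}S^*.$$
This process solves the linear system with the additional drift $e^{-t}\delta_s(U)$ in its first coordinate, where $\delta_s(u)=ku-g_s(u)$. Moreover $U^t$ is $N(0,v)$ at all times.

Apply Itô's formula to $\phi(U^t)$, where $\phi(u)=e^{i\xi u}$ with $\xi$ rational. Using $vE\phi''(U^t)=E[U^t\phi'(U^t)]$ and (3.5), we obtain for almost every $s$

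$$E[e^{-t}\delta_s(U)\mid U^t]=-c\Delta,\qquad\text{where }\Delta=E[V^t-rU^t\mid U^t]. \tag{3.6}$$

For $t>0$, $S^t(s)$ has a smooth positive density $f=hf_*$. Let $H_s^t=\int f\log h$. Let $I_s^t=\int f|\nabla\log h|^2$, computed in linear coordinates in which $f_*$ is standard normal. Both depend only on $t$ and $\nu_s$.

The smoothing is the Ornstein–Uhlenbeck semigroup, for which the following are standard [2]: $I^t_s$ is nonincreasing in $t$, $\partial_tH_s^t=-I_s^t$, and $2H_s^t\le I_s^t$. In the same coordinates, $\nabla\log f(S^t)=-(1-e^{-2t})^{-1/2}E[S^*\mid S^t]$. Hence, uniformly in $s$,

$$2H_s^t\le I_s^t\le K/t,\qquad tI_s^t\le2(H_s^{t/2}-H_s^t). \tag{3.7}$$

*The derivative in $s$.* We use the chain rule for entropy ([1], Sections 10.1.2 and 10.4). If $\partial_sf+\operatorname{div}(fw)=0$ and $\int(|z|^2+|w|^2+|\nabla\log f|^2)f\,dz$ is bounded, then $\int f\log h$ is absolutely continuous in $s$, with derivative $\int fw\cdot\nabla\log h$.

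The forward equation of $S^t$ has this form, with

$$w=w_*+\big(E[e^{-t}\delta_s(U)\mid S^t=\cdot\,],\,0\big)-\tfrac12\big(\tau^2\partial_u\log h,\ \lambda\,\partial_y\log h\big).$$

Here $w_*$ is linear and $\operatorname{div}(f_*w_*)=0$, so $w_*$ contributes nothing. The integrability follows from (3.7). Thus, with $h$ evaluated at $S^t$,

$$\partial_sH_s^t=-J+E[e^{-t}\delta_s(U)\,\partial_u\log h],\qquad J=\tfrac12\tau^2E(\partial_u\log h)^2+\tfrac12\lambda E(\partial_y\log h)^2. \tag{3.8}$$

Since $f$ and $f_*$ have the same first marginal,

$$E[\partial_u\log h\mid U^t]=-r\Delta/\omega,\qquad E[\partial_y\log h\mid U^t]=\Delta/\omega.$$

Jensen's inequality and (3.5) then give
$$J\ge\frac{\lambda+2cr}{2\omega}\,E\Delta^2.$$

By (3.6) and the Lipschitz condition,
$$\|e^{-t}\delta_s(U)+c\Delta\|_2\le\|\delta_s(U)-\delta_s(U^t)\|_2\le Kt^{1/2}.$$
The term involving $\delta_s$ in (3.8) is therefore at most

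$$\frac{cr}\omega E\Delta^2+K(tI_s^t)^{1/2}\le\frac{2cr}{\lambda+2cr}\,J+K(tI_s^t)^{1/2}.$$

The coefficient of $J$ is strictly less than $1$. Again because the first marginals agree, the Gaussian logarithmic Sobolev inequality may be applied conditionally on $U^t$. It gives $H_s^t\le\frac12\omega E(\partial_y\log h)^2\le\omega J/\lambda$. So for a constant $\eta>0$,
$$\partial_sH_s^t\le-\eta H_s^t+K(tI_s^t)^{1/2}.$$

The constants do not depend on $T$, and $H^t_{-T}\le K/t$. Letting $T\to\infty$,

$$H_s^t\le K\int_{-\infty}^se^{-\eta(s-s')}(tI_{s'}^t)^{1/2}\,ds'. \tag{3.9}$$

*Removing the smoothing.* By (3.7) and (3.9), $H_s^t$ is bounded in $s$ and $t$. It therefore increases to a finite limit as $t\downarrow0$. The second part of (3.7) now gives $tI_s^t\to0$ for every $s$. By dominated convergence in (3.9), the limit of $H_s^t$ is $0$.

Hence $H_s^t=0$ for all $t$, and $\nu_s$ has density $f_*$. Equation (3.6) with $t=0$ gives $\delta_s=0$ almost everywhere, and so everywhere by continuity. ∎

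PROOF OF THEOREM 3.1. Lemma 2.4 gives tightness, so Lemma 3.1 applies to any subsequence, with $m^s=m$. The laws $\nu_{-T}$ are limits of one tight sequence and so form a tight family. Letting $T\to\infty$ in Lemma 3.2 gives $\nu_0=\Pi$. ∎

PROOF OF THEOREM 3.2. Here $\rho=q$. Under (ii), Theorem 3.1 applies with $m(u)=\beta u$. The system is linear, and (3.4) with $k=K_0\beta-q$ equals (3.2).

Suppose (i), with limit $N(u_0,v)$. By M 6 and the Arzelà–Ascoli argument, every subsequence of $n^qM(n^{-q}u)$ has a further subsequence converging locally uniformly to a Lipschitz function $m$ with $m(0)=0$. The functions $m^s$ have a common Lipschitz constant.

In Lemma 3.1, every $\nu_s$ then has marginals $N(u_0,v)$ and $N(0,1)$. Apply Lemma 3.3 to $(U-u_0,V)$. At $s=0$ it gives

$$K_0m(u)-qu=k(u-u_0).$$

Setting $u=0$ shows that $u_0=0$. Thus $m(u)=\beta u$ with $K_0\beta=q+k>q$, and $\beta$ does not depend on the subsequence. So $n^qM(n^{-q}u)\to\beta u$ uniformly on $1\le|u|\le2$, which means that $M'(0)=\beta$. ∎

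*Comment.* Since (ii) implies M 6, Theorem 3.2 contains all three parts of Hamilton's theorem for positive variances. It needs neither his second-order condition nor identically distributed errors.

In the other direction, $M(x)=x(2+\sin\log|x|)$ is increasing and Lipschitz, yet (i) fails for every $K_0$ and $\lambda$. Some condition like M 6 is needed for the converse. For example, with additive normal errors, changing $M$ on a null set that avoids $X_1$ does not change the law of the process.

*Comment.* For $\lambda>1$, the first marginal of $\Pi$ has density proportional to $\exp\{[\rho u^2-2K_0\int_0^um]/\tau^2\}$, which is bimodal when $p_*>1$. For $\Psi=1$ and $\beta_+\ne\beta_-$, Theorem 3.2 shows that this marginal is not normal for any $\lambda$.

**4. Steeper and flatter crossings.** Under M 7, let $\pi_{a,z}$ be the Gibbs law with density proportional to

$$\exp\Big\{-\frac2{a\sigma^2}\int_0^x[\mu(y)-z]\,dy\Big\}.$$

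THEOREM 4.1. *Suppose* M 7. *If $\rho>0$, suppose also that $|\mu(x)|/|x|^{p_*}\to\infty$ as $x\to0$. Let $\zeta_n$ be $N(0,\gamma^2/b_n)$. Then*

$$\sup_x\big|P(X_n-\theta>x)-E\,\pi_{a_n,\zeta_n}(x,\infty)\big|\to0.$$

THEOREM 4.2. *Suppose $\rho>0$ and* M 5($p$) *with $p>p_*$. Almost surely $X_n-\theta$ is eventually of one sign, and*
$$(p-1)\beta_\pm|X_n-\theta|^{p-1}\textstyle\sum_{j\le n}a_j\to1,$$
*where $\beta_\pm$ corresponds to that sign.*

In Theorem 4.1 the function $\mu$ may have jumps and flat stretches accumulating at $0$, among which the target $\bar Z_n$ wanders. No single normalization need describe $X_n$. We therefore rescale about the point at which the distribution function is evaluated, on a scale that depends on the controls.

For $x_n\to0$ define

$$\phi_n(w)=\max\{\mu(x_n+w)-\bar Z_n,\ \bar Z_n-\mu(x_n-w)\},$$
$$w_n=\sup\{w>0:w\phi_n(w)\le a_n\},\qquad\eta_n=a_n/w_n.$$

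Let $m_n(u)=[\mu(x_n+w_nu)-\bar Z_n]/\eta_n$. Monotonicity of $\mu$ and $\phi_n$ gives

$$|m_n|\le1\text{ on }(-1,1),\qquad\max\{m_n(2),-m_n(-2)\}>\tfrac12. \tag{4.1}$$

Since $\bar Z_n\to0$ a.s., we have $w_n\to0$. Continuity of $\mu$ at $0$ then gives $\eta_n<2\phi_n(2w_n)\to0$.

LEMMA 4.1. *Fix a control sequence with $\bar Z_j\to0$ for which Lemma* 2.3 *holds. Let $N_n=o(n)$ be positive integers. Suppose that along some sequence of values of $n$,*

(i) $N_n\eta_n^2\to\infty$;

(ii) $\bar Z_n=O(\eta_n)$ *and* $\max_{n-N_n\le j\le n}|\bar Z_j-\bar Z_n|=o(\eta_n)$;

(iii) $(X_{n-N_n}-x_n)/(N_na_n\eta_n)\to0$ *in $P^Z$-probability.*

*Then $P^Z(X_n>x_n)-\pi_{a_n,\bar Z_n}(x_n,\infty)\to0$ along that sequence.*

PROOF. *The Gibbs probability.* By Helly's theorem, assume that $m_n$ converges pointwise to a nondecreasing $m$, possibly with infinite values. For a function $f$ let

$$\Phi_f(u)=2\sigma^{-2}\int_0^uf,\qquad L_+(f)=\int_0^\infty e^{-\Phi_f},\qquad L_-(f)=\int_{-\infty}^0e^{-\Phi_f}.$$

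By (4.1) and monotonicity, $\Phi_{m_n}\to\Phi_m$ except at two points at most. If $m(\infty)>0$, dominated convergence gives $L_+(m_n)\to L_+(m)<\infty$. Otherwise Fatou's lemma gives $L_+(m_n)\to\infty=L_+(m)$. The integral $L_-$ is treated in the same way.

By (4.1), both limits are positive and at least one is finite. Thus

$$\pi_{a_n,\bar Z_n}(x_n,\infty)\to\pi^*=\frac{L_+(m)}{L_+(m)+L_-(m)},$$

read as $1$ if $L_+(m)=\infty$. In view of the mirror image, it suffices to show that $\limsup P^Z(X_n\ge x_n)\le\pi^*$. We may assume $m(\infty)>0$.

*A minorant.* Let $\ell_*=\inf\{u:m(u)>-\infty\}\le-1$. For $\ell_*<\ell<0$ and small $\delta>0$, define on $[\ell,\infty)$

$$f(u)=\int_1^2\min\{m(u-\delta t),\,1/\delta\}\,dt-2\delta.$$

This function is bounded, Lipschitz and nondecreasing, and $f(u_0)>0$ for some $u_0>0$. Convergence of $m_n$ at finitely many points $\ell+i\delta$, with monotonicity, shows that $m_n\ge f+\delta$ on $[\ell,\infty)$ for large $n$. Monotone convergence, as $\delta\downarrow0$ and then $\ell\downarrow\ell_*$, gives

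$$\pi_f:=\frac{L_+(f)}{L_+(f)+\int_\ell^0e^{-\Phi_f}}\to\pi^*. \tag{4.2}$$

Choose $C>\sup|f|+\sup_n|\bar Z_n|/\eta_n+1$. At $x=x_n+w_nu$ with $u\ge\ell$ we have $\mu(x)\ge-C\eta_n$. If $\mu(x)\le2C\eta_n$, then $M(x)=\mu(x)+o(\eta_n)$ uniformly, by M 7. Otherwise $M(x)\ge C\eta_n$ for large $n$, by M 7 and (2.5). So by (ii), for large $n$,

$$M(x_n+w_nu)-\bar Z_j\ge\eta_nf(u)\qquad(u\ge\ell,\ n-N_n\le j\le n). \tag{4.3}$$

*Comparison with a reflected diffusion.* Let $u_j=(X_j-x_n)/w_n$ and $n_T=n-\lceil T\eta_n^{-2}\rceil$. Apply (2.3) between $n-N_n$ and $n_T$, with $y=x_n+u_0w_n$, $g=\eta_nf(u_0)$, and $Rw_n$ in place of $\delta$. By (i) and (iii),

$$\limsup P^Z(u_{n_T}>R')\le K/R,\qquad R'=R+u_0+1,$$

where $K$ does not depend on $T$ or $R$.

Let $h_j=\eta_n^2a_j/a_n$ and $\xi_j=\eta_n\varepsilon_ja_j/a_n$. Define $\tilde u_{n_T}=R'$ and

$$\tilde u_{j+1}=\max\{\ell,\ \tilde u_j-h_jf(\tilde u_j)-\xi_j\}.$$

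If $u_{n_T}\le R'$, then $u_j\le\tilde u_j+K'\eta_n$ for $n_T\le j\le n$, with a constant $K'$. This follows by induction. When $u_j\ge\ell$, use (4.3) and the fact that $u-h_jf(u)$ is nondecreasing with Lipschitz constant at most $1$. When $u_j<\ell$, (2.4) gives
$$u_{j+1}\le\ell+K\eta_n-\xi_j\le\tilde u_{j+1}+K\eta_n+h_j\sup|f|.$$

The reflection map is Lipschitz in the supremum norm. By the invariance principle and Gronwall's inequality, $\tilde u_n$ converges in law to the value at time $T$ of a diffusion started at $R'$, with drift $-f$, variance $\sigma^2$ and reflection at $\ell$. This diffusion is positive recurrent, with stationary density proportional to $e^{-\Phi_f}$ on $[\ell,\infty)$.

Letting $T\to\infty$ and then $R\to\infty$ gives $\limsup P^Z(X_n\ge x_n)\le\pi_f$. Now use (4.2). ∎

PROOF OF THEOREM 4.1. By Lemmas 2.3 and 2.4 there is $r_n=o(\min\{1,n^{-\rho}\})$ with
$$\max_{n/2\le j\le n}P(|X_j|\ge r_n)\to0.$$
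Take any constants $|x_n|\le r_n$. We claim that

$$n^{-q}=O_P(\eta_n),\qquad n\eta_n^2\to\infty\text{ in probability}. \tag{4.4}$$

For $\lambda<1$, this follows from $\eta_n\ge|\mu(x_n)-\bar Z_n|$ and the central limit theorem.

For $\lambda\ge1$, suppose $\eta_n\le Cn^{-1/2}$. Then $w_n\ge2\delta n^{-\rho}$, with $\delta>0$ depending on $C$. For large $n$, (4.1) gives $\mu(\delta n^{-\rho})-\mu(0)\le2Cn^{-1/2}$. This is eventually impossible: trivially if $\rho\le0$, and by hypothesis if $\rho>0$. So (4.4) holds.

Choose $N_n$ with $N_n/n\to0$ so slowly that $N_n\eta_n^2\to\infty$ in probability and $r_n=o(N_nn^{-1-\rho})$. By (4.4), $r_n/(N_na_n\eta_n)\to0$ in probability and $\bar Z_n=O_P(\eta_n)$. Doob's inequality gives

$$E\max_{n-N_n\le j\le n}(\bar Z_j-\bar Z_n)^2\le4\gamma^2(b_{n-N_n}^{-1}-b_n^{-1})=o(n^{-2q}).$$

Every subsequence thus has a further subsequence along which, for almost every control sequence, all hypotheses of Lemma 4.1 hold except possibly $\bar Z_n=O(\eta_n)$. Apply the lemma to the indices with $|\bar Z_n|\le C\eta_n$, take expectations, and let $C\to\infty$. It follows that

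$$P(X_n>x_n)-E\,\pi_{a_n,\bar Z_n}(x_n,\infty)\to0.$$

Since the $x_n$ were arbitrary, this is uniform on $[-r_n,r_n]$. Monotonicity and the values at $\pm r_n$ extend it to the line.

Finally, $\pi_{a,z}(x,\infty)$ is nondecreasing in $z$ and lies in $[0,1]$. Replacing $\bar Z_n$ by $\zeta_n$ therefore costs at most the uniform distance between their distribution functions, which tends to $0$. ∎

PROOF OF THEOREM 4.2. Choose $\delta\in(0,\rho)$ with $(\rho-\delta)p>q$, and put $y_n=n^{-\rho+\delta}$. Then $a_ny_n^p=O(n^{-1-\rho-\delta'})$ for some $\delta'>0$.

The series $\sum a_j\varepsilon_j/y_j$ and $\sum a_j|\bar Z_j|/y_j$ converge a.s. By Abel summation,
$$\Gamma_n=\textstyle\sum_{j\ge n}a_j(\bar Z_j-\varepsilon_j)=o(y_n)\quad\text{a.s.}$$
Put $\tilde X_n=X_n+\Gamma_n$. Then $\tilde X_n\to0$ and $\tilde X_{n+1}=\tilde X_n-a_nM(X_n)$.

If $\tilde X_n\ge y_n$ at a sufficiently large $n$, then

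$$\tilde X_{n+1}\ge\tilde X_n-Ka_n\tilde X_n^p\ge y_n-Ka_ny_n^p\ge y_{n+1}.$$

Hence one of three things holds for all large $n$: $\tilde X_n\ge y_n$, or $\tilde X_n\le-y_n$, or $|\tilde X_n|<y_n$.

In the first case $X_n\sim\tilde X_n$, so $\tilde X_{n+1}^{1-p}-\tilde X_n^{1-p}\sim(p-1)\beta_+a_n$. Summation gives the assertion. The second case is symmetric.

In the third case, $\tilde X_n=\sum_{j\ge n}a_jM(X_j)=o(n^{-\rho})$. We exclude this by an argument of the kind used for unstable equilibria [18]. By Fatou's lemma it suffices to show that
$$\limsup_nP(n^\rho|\tilde X_n|\le t)\le Kt\qquad(t>0).$$

If $\lambda\ge1$, then $n^\rho\sum_{j\ge n}a_j\varepsilon_j$ is asymptotically normal with positive variance given $\mathscr F_{n-1}$. The rest of $\tilde X_n$ is $\mathscr F_{n-1}$-measurable, and the bound follows.

If $\lambda<1$, that sum is $o_P(1)$. The controls $Z_i$ with $i>b_n$ are independent of $X_n$ and of the earlier controls. They enter $n^\rho\sum_{j\ge n}a_j\bar Z_j$ with weights $n^\rho\sum_{j:\,b_j\ge i}a_j/b_j$. These weights are uniformly $O(n^{-\lambda/2})$, and are of exactly that order for $b_n<i\le b_{2n}$. Lindeberg's theorem gives the bound. ∎

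**5. Optimal design.** The limit theorems determine how the rate depends on $\Psi$ and $\lambda$ at a crossing of any order.

COROLLARY 5.1. *Suppose* M 5($p$). *If $p=\Psi=1$, suppose $K_0\min(\beta_+,\beta_-)>q$. Let*

$$\kappa=\min\Big\{\frac\Psi{p+1},\ \frac\lambda{2p},\ \frac{1-\Psi}{p-1}\Big\},$$

*the last term being omitted when $p\le1$. If $\kappa>0$, then $n^\kappa(X_n-\theta)$ has a limit law that is not concentrated at $0$. If $\kappa=0$, the error is a.s. of exact order $(\log n)^{-1/(p-1)}$.*

PROOF. For $p>1$, the number $1/(2p)$ is a weighted mean of the first and third terms. Hence $p\rho-q$ has the same sign as
$$\min\{\Psi/(p+1),\ \lambda/(2p)\}-(1-\Psi)/(p-1).$$
For $p\le1$ we have $p\rho<q$, except when $p=\Psi=1$.

If $p\rho>q$, use Theorem 4.2. If $p\rho=q$, then $\kappa=\rho$ and Theorem 3.1 applies. Its limit is not concentrated at $0$, since $U\equiv0$ does not solve (3.1).

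If $p\rho<q$, use Theorem 4.1 with $\mu=m$. Multiplication by $n^\kappa$ carries $\pi_{a,z}$ to $\pi_{an^{\kappa(p+1)},\,zn^{\kappa p}}$. Let $\zeta$ be $N(0,\gamma^2/K_5)$. The limit is $\pi_{K_0,0}$, or $E\pi_{K_0,\zeta}$, or the law of $m^{-1}(\zeta)$, according as $\Psi/(p+1)$ is less than, equal to, or greater than $\lambda/(2p)$. ∎

The total number of observations is $N=n+b_n$, so for $\kappa>0$ the error is of order $N^{-\kappa/\max(\lambda,1)}$. Consider the designs covered by the corollary.

If $p\ge1$, the best order is $N^{-1/(2p)}$, attained exactly when $\lambda=1$ and $\Psi=(p+1)/(2p)$. Hamilton's recommendation $\lambda=1$ thus extends to flat crossings, and Theorem 3.1 gives the limit law of the best design.

If $p<1$, the best order is $N^{-1/(p+1)}$, attained exactly when $\Psi=1$ and $2p/(p+1)\le\lambda\le1$. For $\lambda$ strictly inside this interval, the controls form a vanishing fraction of the observations and do not affect the limit law.

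In an assay, the error of interest may be the mean response at the estimated dose. With few controls this error can be asymptotically normal however flat $M$ is, with just the variance of the control mean.

COROLLARY 5.2. *The convergence $b_n^{1/2}[M(X_n)-\alpha]\Rightarrow N(0,\gamma^2)$ holds for every model of Section* 2 *with $M$ nondecreasing and Lipschitz if and only if*

$$\lambda<\Psi\le1-\lambda/2.$$

*In particular, such a choice of $\Psi$ exists if and only if $\lambda<2/3$.*

PROOF. The condition is equivalent to $\rho\le0$ together with $a_nb_n\to0$. Assume it, and apply Theorem 4.1 with $\mu(x)=M(x)+\operatorname{sgn}(x)(|x|-1)^+$. Integration by parts gives

$$\int(\mu-z)^2\,d\pi_{a_n,z}=\tfrac12a_n\sigma^2\int\mu'\,d\pi_{a_n,z}\le Ka_n=o(b_n^{-1}).$$

Under the mixture, $b_n^{1/2}\mu$ therefore converges in law to $N(0,\gamma^2)$. The sets $\{\mu\le t\}$ are half-lines, so the same is true of $b_n^{1/2}\mu(X_n)$. Also $\mu(X_n)=M(X_n)$ with probability tending to $1$.

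Conversely, if $\rho>0$, take $M(x)=\operatorname{sgn}(x)\min(|x|,1)^p$ with $p>p_*$. Theorem 4.2 gives $b_n^{1/2}|M(X_n)|\to\infty$. If $\rho\le0$ and $\Psi\le\lambda$, take $M(x)=x$. The mixture is then $N(0,\frac12a_n\sigma^2+\gamma^2/b_n)$, and $a_nb_n$ does not tend to $0$. ∎

*Comment.* No limit law is given here when $M$ jumps at $\theta$, or when $p=\Psi=1$ and $K_0\min(\beta_+,\beta_-)\le q$. In the latter case Theorem 3.2 shows that Hamilton's conclusion fails. I do not know whether, for $\Psi=1$ and $\lambda\le1$, convergence of $n^q(X_n-\theta)$ to an arbitrary law forces a Lipschitz $M$ to have one-sided derivatives at $\theta$.

## REFERENCES

[1] AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

[2] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

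[3] CHEN, Z., MOU, S. and MAGULURI, S. T. (2021). Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. arXiv:2111.06328.

[4] DIPERNA, R. J. and LIONS, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* **98** 511–547.

[5] FABIAN, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

[6] HAMILTON, M. A. (1972). The stochastic approximation approach to a discrimination problem. *Ann. Math. Statist.* **43** 1096–1109.

[7] HAN, Y., LI, X., LIANG, J. and ZHANG, Z. (2024). Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070.

[8] HELLAND, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* **9** 79–94.

[9] HOPENHAYN, H. A. and PRESCOTT, E. C. (1992). Stochastic monotonicity and stationary distributions for dynamic economies. *Econometrica* **60** 1387–1406.

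[10] KAMIHIGASHI, T. and STACHURSKI, J. (2012). An order-theoretic mixing condition for monotone Markov chains. *Statist. Probab. Lett.* **82** 262–267.

[11] KANIOVSKI, Y. M. and PFLUG, G. C. (1995). Non-standard limit theorems for urn models and stochastic approximation procedures. *Stochastic Models* **11** 79–102.

[12] KERSTING, G. D. (1978). A weak convergence theorem with application to the Robbins–Monro process. *Ann. Probab.* **6** 1015–1025.

[13] KONDA, V. R. and TSITSIKLIS, J. N. (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* **14** 796–819.

[14] KUSHNER, H. J. and YIN, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

[15] LELIÈVRE, T., ROUSSET, M. and STOLTZ, G. (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity* **21** 1155–1181.

[16] LJUNG, L., PFLUG, G. and WALK, H. (1992). *Stochastic Approximation and Optimization of Random Systems*. Birkhäuser.

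[17] MOKKADEM, A. and PELLETIER, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* **16** 1671–1702.

[18] PEMANTLE, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18** 698–712.

[19] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[20] WANG, Z., WANG, Y., NARANG, I., WANG, F., WANG, Y. and MAGULURI, S. T. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

[21] YU, Y., BANERJEE, M. and RITOV, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.

[22] ZHANG, J., MAO, C. and MUKHERJEE, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
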